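# Sharp Approximation Thresholds for the Fixed Point Sets of Set-based Value Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how accurately one can approximate the fixed point set of a set-based value operator, the set that attracts value iteration when the parameters of a Markov decision process (MDP) vary in time. Li, Adjé, Garoche and Açıkmeşe introduced this set and computed its bounding box. Measuring error in Hausdorff distance relative to the set's diameter, we find a sharp threshold for every discount factor $\gamma$. It equals $1/2$ under their containment condition, $\gamma/2$ for $s$-rectangular parameter sets, and $\gamma/4$ for connected $s$-rectangular parameter sets. For $S$ states, any error above the threshold is achieved with $O(S)$ bits, and any error below it requires exponentially many. In the connected case we construct an inner box, which proves that the bounding box has error at most $\gamma/2$ and yields a box with error at most $\gamma/4$. The first constant is optimal for outer approximations and the second for arbitrary ones, even for sparse MDPs with $(s,a)$-rectangular polytopic parameter sets in which only the costs or only the transitions vary. Improving either constant is NP-hard. Unconditionally, a linear program that improves either one has size $2^{S^{\Omega(1)}}$, and a semidefinite program has superpolynomial size.

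## 1 Introduction

Markov decision processes (MDPs) are often deployed in environments whose costs and transition probabilities change over time. Value iteration then need not converge to a vector. Li, Adjé, Garoche and Açıkmeşe [1] showed that it still approaches a compact *fixed point set* $\mathcal V^\star$ whenever the parameters stay in a compact set $\mathcal M$. They compute a box around $\mathcal V^\star$. Under a *containment condition*, which is weaker than rectangularity, the least and greatest corners of this box belong to $\mathcal V^\star$.

The box gives the range of each state's value, but it does not say which values can occur together.

**Example 1 (Two launch sites).** Balloons launched from sites $s_1$ and $s_2$ drift at no cost into the same cell. From there they reach the target at a fuel cost that varies with the wind in $[0,1]$. The values of $s_1$ and $s_2$ each range over $[0,\gamma]$, but they are always equal. The box contains the pair $(\gamma,0)$, which is at distance at least $\gamma/2$ from every pair that occurs.

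One linear equation repairs this example. It is natural to expect that polytopes, ellipsoids, or further steps of set-based value iteration improve on the box in general, at least under rectangularity, where robust dynamic programming is tractable. How much can be gained?

In this paper, we find the exact worst-case error of the box for connected rectangular parameter sets, and we prove that no efficient outer approximation has a better constant.

**Contributions.** Let $D$ be the diameter of $\mathcal V^\star$ in the infinity norm. We consider approximations with Hausdorff error at most $\rho D$ and obtain the following thresholds.

| Assumption on $\mathcal M$ | Threshold $\rho^\star$ | Attained by |
|---|---|---|
| containment condition | $1/2$ | a point |
| $s$-rectangular | $\gamma/2$ | a product of subsets of $\mathbb R$ |
| $s$-rectangular and connected | $\gamma/4$ | a box |

*Table 1. Approximation thresholds for the fixed point set.*

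In the connected case, we construct a box inside $\mathcal V^\star$ within distance $\gamma D/2$ of the bounding box (Theorem 1). In each row, the number of bits needed jumps from linear to exponential in $S$ at $\rho^\star$ (Theorem 2). The threshold $\gamma/4$ persists for convex $(s,a)$-rectangular sets and for the convex hull of $\mathcal V^\star$ (Theorem 3). It also governs the number of operator evaluations (Corollary 1). For explicitly given MDPs, passing either rectangular threshold is NP-hard (Theorem 4). Finally, without any complexity assumption, no linear or semidefinite program of polynomial size improves the constants achieved by boxes (Theorem 5). All lower bounds are worst-case statements.

**Related research.** Extreme value vectors under rectangular uncertainty are computed in [3,4,5,6]. Without rectangularity, robust policy evaluation is NP-hard [6], and the uncertainty sets compatible with dynamic programming are characterized in [7]. The fixed point set was introduced for varying costs in [2] and for general parameters in [1]. Both papers bound it coordinate-wise. We know of no earlier error bound for their box as an approximation of $\mathcal V^\star$, and no earlier lower bound for this problem. Sets of stationary value vectors are described in [8,9]. In control theory, tight bounding boxes are standard for monotone systems [10], polyhedral invariant sets for interval MDPs are designed in [11], and limits of sampling-based reachability are studied in [12]. The fixed point set is an attractor in the sense of [13], and some exact questions about general attractors are undecidable [14].

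The closest hardness result is due to Kiefer and Tang [15]. They reduce Set Splitting to the question of whether a labelled MDP can make two trace distributions have total variation distance one. Parts 1 and 2 of Theorem 4 adapt their reduction. We also borrow three standard devices. Lemma 2 is the second-moment argument behind the leftover hash lemma [16]. Theorem 3 obtains nearly disjoint sets from codes, as in [17]. Section 6.1 composes a two-prover game with a system of partitions, as in [18]. The results we use from [19,20,21,22] are stated in Section 6.

**Notation.** We write $[N]=\{1,\dots,N\}$, $\mathbf 1$ for the all-ones vector, and $\Delta_I$ for the probability distributions on $I$. The norm $\|\cdot\|$ is the infinity norm. The induced point-to-set distance is $d$ and the Hausdorff distance is $d_{\mathcal K}$. For vectors $L\le U$, the *box* $[L,U]$ is $\{V\mid L\le V\le U\}$. The coordinate-wise median of three vectors is denoted by $\operatorname{med}$.

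## 2 Set-based value operators

Fix $\gamma\in(0,1)$. An MDP with states $[S]$ and actions $[A]$ has parameters $m=(C,P)$, consisting of costs $C_{sa}\in\mathbb R$ and transition probabilities $p_{sa}\in\Delta_{[S]}$. The Bellman operator and the evaluation operator of a policy $\pi$ are
$$
f_s(V,m)=\min_{a}\,(C_{sa}+\gamma p_{sa}^\top V),\qquad g^\pi_s(V,m)=\sum_a\pi_{sa}(C_{sa}+\gamma p_{sa}^\top V).
$$

**Definition 1 (Model).** A *model* consists of an operator $h\in\{f,g^\pi\}$ and a non-empty compact parameter set $\mathcal M$. Its set-based operator and its bound operators are
$$
H(\mathcal V)=\{h(V,m)\mid V\in\mathcal V,\ m\in\mathcal M\},
$$
$$
\underline h_s(V)=\min_{m\in\mathcal M}h_s(V,m),\qquad \overline h_s(V)=\max_{m\in\mathcal M}h_s(V,m).
$$

**Definition 2 (Containment and rectangularity).** The model satisfies the *containment condition* if $\underline h(V),\overline h(V)\in H(\{V\})$ for all $V$. It is *$s$-rectangular* if $\mathcal M=\prod_s\mathcal M_s$, where $\mathcal M_s$ constrains the parameters of state $s$. It is *$(s,a)$-rectangular* if $\mathcal M$ is a product over state-action pairs.

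Switching among finitely many wind patterns at each state gives a finite $s$-rectangular set. Allowing mixtures of the patterns gives a connected one.

**Fact 1 ([1]).** For every model, the following hold.

1. $H$ is a $\gamma$-contraction on non-empty compact sets. Its unique fixed point $\mathcal V^\star$ contains the fixed point of $h(\cdot,m)$ for every $m\in\mathcal M$.
2. $\underline h$ and $\overline h$ are order-preserving $\gamma$-contractions. Their fixed points $\underline X$ and $\overline X$ satisfy $\mathcal V^\star\subseteq[\underline X,\overline X]$.
3. $s$-rectangularity implies the containment condition, which implies $\underline X,\overline X\in\mathcal V^\star$.

We write
$$
\mathcal B^{\rm out}=[\underline X,\overline X],\qquad D=\|\overline X-\underline X\|,\qquad Z=\tfrac12(\underline X+\overline X).
$$
Under the containment condition, $D$ is the diameter of $\mathcal V^\star$.

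## 3 Approximating the fixed point set

### 3.1 Error bounds

The first two upper bounds in Table 1 follow from contraction.

**Proposition 1.** Every model satisfies $d_{\mathcal K}(\{Z\},\mathcal V^\star)\le D/2$ and $d_{\mathcal K}(H(\{Z\}),\mathcal V^\star)\le\gamma D/2$. If $\mathcal M$ is $s$-rectangular, then $H(\{V\})$ is a product of subsets of $\mathbb R$ for every $V$. If $\mathcal M$ is also connected, then
$$
H(\{V\})=[\underline h(V),\overline h(V)].\tag{1}
$$

*Proof.* The first bound holds because $\mathcal V^\star\subseteq\mathcal B^{\rm out}$, and applying $H$ gives the second. The coordinate $h_s$ depends only on the parameters of state $s$, so rectangularity gives $H(\{V\})=\prod_s h_s(V,\mathcal M_s)$. A continuous real image of a compact connected set is a closed interval. ∎

By (1), every point of $\mathcal V^\star$ generates a box inside $\mathcal V^\star$. To make this box large, we look for a point of $\mathcal V^\star$ within $D/2$ of both $\underline X$ and $\overline X$. We find it by projecting $Z$ onto the box (1), that is, by iterating
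$$
\Phi(V)=\operatorname{med}\big(\underline h(V),\,Z,\,\overline h(V)\big).
$$

**Theorem 1 (Inner box).** Let $\mathcal M$ be $s$-rectangular and connected. Then $\Phi$ has a unique fixed point $Y$, and the box $\mathcal B^{\rm in}=[\underline h(Y),\overline h(Y)]$ satisfies
$$
\mathcal B^{\rm in}\subseteq\mathcal V^\star\subseteq\mathcal B^{\rm out},\qquad d_{\mathcal K}(\mathcal B^{\rm in},\mathcal B^{\rm out})\le\gamma D/2.\tag{2}
$$
Both boxes are within Hausdorff distance $\gamma D/2$ of $\mathcal V^\star$, and $\mathcal B^{\rm mid}=\frac12(\mathcal B^{\rm in}+\mathcal B^{\rm out})$ is within $\gamma D/4$. The same bounds hold for $\operatorname{conv}\mathcal V^\star$.

*Proof.* The median of three numbers is $1$-Lipschitz in the infinity norm. Hence $\Phi$ is a $\gamma$-contraction and has a unique fixed point $Y$.

Since $\underline h(Y)\le Y\le\overline h(Y)$, equation (1) gives $m\in\mathcal M$ with $Y=h(Y,m)$. By Fact 1, $Y\in\mathcal V^\star$. Therefore $\mathcal B^{\rm in}=H(\{Y\})\subseteq\mathcal V^\star$.

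Next, consider the box $\mathcal Y=[\overline X-\frac D2\mathbf 1,\ \underline X+\frac D2\mathbf 1]$, which contains $Z$. For $V\in\mathcal Y$, order preservation and contraction give
$$
\underline h(V)\le\underline h(\underline X+\tfrac D2\mathbf 1)\le\underline X+\tfrac{\gamma D}2\mathbf 1,\qquad
\overline h(V)\ge\overline h(\overline X-\tfrac D2\mathbf 1)\ge\overline X-\tfrac{\gamma D}2\mathbf 1.\tag{3}
$$
Coordinate-wise, $\min\{Z,\overline h(V)\}\le\Phi(V)\le\max\{Z,\underline h(V)\}$. By (3), $\Phi$ maps $\mathcal Y$ into itself, so $Y\in\mathcal Y$. Taking $V=Y$ in (3) proves (2).

Finally, every point of $\mathcal B^{\rm out}$ is within $\gamma D/4$ of $\mathcal B^{\rm mid}$, and every point of $\mathcal B^{\rm mid}$ is within $\gamma D/4$ of $\mathcal B^{\rm in}$. The remaining bounds therefore hold for every compact set between $\mathcal B^{\rm in}$ and $\mathcal B^{\rm out}$. ∎

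**Remark 1.** The inner box is reached by holding one parameter until value iteration converges and then changing it once. The proof applies to every value operator in the sense of [1] that satisfies (1), with its contraction factor in place of $\gamma$.

### 3.2 Computing the boxes

The three boxes can be computed by adding one iterate to the algorithm of [1].

> **Algorithm 1.** Input: $V^0\in\mathbb R^S$ and a tolerance $\tau>0$.
>
> 1. Set $L=U=W=V^0$.
> 2. Set $L'=\underline h(L)$, $U'=\overline h(U)$ and $W'=\operatorname{med}\big(\underline h(W),\frac12(L'+U'),\overline h(W)\big)$.
> 3. Set $e=\|(L',U',W')-(L,U,W)\|$ and replace $(L,U,W)$ by $(L',U',W')$.
> 4. If $\gamma e/(1-\gamma)>\tau$, go to step 2. Otherwise return $[L,U]$, $[\underline h(W),\overline h(W)]$ and their average.

Step 2 is a $\gamma$-contraction on $\mathbb R^{3S}$ with fixed point $(\underline X,\overline X,Y)$. The outputs are therefore within $\tau$ of $\mathcal B^{\rm out}$, $\mathcal B^{\rm in}$ and $\mathcal B^{\rm mid}$.

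If each $\mathcal M_s$ is a rational polytope given by its vertices, the bound operators can be evaluated by linear programming. For fixed rational $\gamma$, and with rounded iterates, the running time is polynomial in the input size and $\log(1/\tau)$. We can then estimate $d(x,\mathcal V^\star)$ within $\gamma D/4+\tau$ for any $x$. If each $\mathcal M_s$ is a finite list, the product $H(\{Z\})$ similarly gives an estimate within $\gamma D/2+\tau$.

## 4 Description length of the fixed point set

To cover all representations of sets at once, we count bits using metric entropy [23].

**Definition 3 (Description length).** The *shape* of a model with $D>0$ is $(\mathcal V^\star-\underline X)/D\subseteq[0,1]^S$. Given a class of models, consider the smallest collection of compact sets such that the shape of every $S$-state model in the class is within Hausdorff distance $\rho$ of a member. The *description length* $\ell_S(\rho)$ is the binary logarithm of the size of this collection.

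If a class has $N$ shapes at pairwise distances greater than $2\rho$, then $\ell_S(\rho)\ge\log_2N$.

**Theorem 2 (Three thresholds).** For each class in Table 1 and each fixed $\rho>0$,
$$
\ell_S(\rho)=O(S)\ \text{ if }\rho>\rho^\star,\qquad \ell_S(\rho)\ge2^{S/2-O(\log S)}\ \text{ if }\rho<\rho^\star.
$$

*Proof.* We first prove the upper bounds. Every shape is within $1/2$ of the center of the unit cube. For the other two classes, take a uniform grid of $G=\lceil1/(\rho-\rho^\star)\rceil+1$ points in $[0,1]$. The product $H(\{Z\})$ lies in $\mathcal B^{\rm out}$ by order preservation. After normalization and rounding to the grid, it is specified by $SG$ bits. The rounded box $\mathcal B^{\rm mid}$ is specified by $2S\lceil\log_2G\rceil$ bits. Proposition 1 and Theorem 1 bound the errors.

For the lower bounds, let $\bot$ be an absorbing state of cost zero. All models below have $\underline X=0$ and $D=1$.

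*Containment condition.* Let $S-1$ states move to $\bot$ under a single action. Let their cost vector range over a set $\mathcal C\subseteq\{0,1\}^{S-1}$ that contains $0$ and $\mathbf 1$. The containment condition holds, and $\mathcal V^\star=\{0\}\times\mathcal C$. These sets are at pairwise distance $1$, so $\ell_S(\rho)\ge2^{S-1}-2$ for $\rho<1/2$.

*Rectangular classes.* Let $\Lambda=\{0,1\}$ for the second class and $\Lambda=[0,1]$ for the third. Let $n$ be even, and let $\mathcal E$ be a non-empty family of $n/2$-element subsets of $[n]$. We use $h=f$ with $n/2$ actions and the following states besides $\bot$.

- Each state $i\in[n]$ moves to $\bot$ at a cost in $\Lambda$, the same for all actions.
- For each $i\in[n]$, a state $i'$ moves to $i$ at no cost.
- One further state has no cost and has a parameter $(e,t)\in\mathcal E\times\Lambda$. Its $a$-th action moves to the $a$-th element of $e$ with probability $t$, and to $\bot$ otherwise.

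The parameter set is $s$-rectangular. For $\Lambda=[0,1]$ it is connected, since the segments indexed by $e$ meet at $t=0$. The compact set
$$
\mathcal V_{\mathcal E}=\{0\}\times\Lambda^n\times\gamma\Big\{\big(y,\ t\min_{i\in e}y_i\big)\ \Big|\ y\in\Lambda^n,\ e\in\mathcal E,\ t\in\Lambda\Big\}
$$
is mapped onto itself by $H$, so it is the fixed point set.

Suppose $e\in\mathcal E\setminus\mathcal E'$. Then $\mathcal V_{\mathcal E}$ contains a point with last block $\gamma(\mathbf 1_e,1)$, where $\mathbf 1_e$ is the indicator of $e$. Take any point of $\mathcal V_{\mathcal E'}$, generated by $(y,e',t)$, and choose $i\in e'\setminus e$. The two points differ by $\gamma y_i$ at state $i'$ and by at least $\gamma(1-y_i)$ at the last state. Thus
$$
d_{\mathcal K}(\mathcal V_{\mathcal E},\mathcal V_{\mathcal E'})\ge\gamma\min_{\lambda\in\Lambda}\max\{\lambda,1-\lambda\}=2\rho^\star .
$$
There are $2^{\binom n{n/2}}-1$ families. To conclude, take the largest even $n$ with $2n+2\le S$ and pad with copies of $\bot$. ∎

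**Remark 2.** Containment and rectangularity both place the extreme corners in $\mathcal V^\star$. Theorem 2 separates the two conditions. Under containment alone, no description of subexponential length has a better constant than a single point.

## 5 Convex parameter sets

The last construction uses a non-convex parameter set that couples the actions. We now show that the threshold $\gamma/4$ remains for convex $(s,a)$-rectangular sets, even if we only ask for the convex hull of $\mathcal V^\star$.

### 5.1 Two-layer models

**Definition 4 (Two-layer model).** Take a non-empty finite set $I$ of *sources*, a finite set $J$ of *readers*, and a non-empty finite list $\mathcal L_j\subset\Delta_I$ for each $j\in J$. The states are the sources, the readers, and two absorbing states $\bot,\top$ with costs $0$ and $(1-\gamma)/\gamma$. Readers have cost zero. These data define two models.

1. **Transition type.** There is one action and all costs are fixed. Each source has cost zero and may have any transition distribution on $\{\bot,\top\}$. Reader $j$ may have any transition distribution in $\operatorname{conv}\mathcal L_j$.
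2. **Cost type.** All transitions are fixed and $h=f$. Each source moves to $\bot$ at a cost in $[0,1]$. Reader $j$ has one action for each distribution in $\mathcal L_j$. Actions are repeated as needed so that all states have the same number.

In both types, $\mathcal M$ is the product of these choices, so it is an $(s,a)$-rectangular polytope. The cost type lies in the interval setting of [2].

**Lemma 1.** A two-layer model has $D=1$ and
$$
\mathcal V^\star=\{(0,1/\gamma)\}\times[0,1]^I\times\gamma\mathcal R,\tag{4}
$$
where
$$
\mathcal R=\begin{cases}\{(p_j^\top y)_{j\in J}\mid y\in[0,1]^I,\ p_j\in\operatorname{conv}\mathcal L_j\}&\text{(transition type)},\\[2pt] \{(\min_{p\in\mathcal L_j}p^\top y)_{j\in J}\mid y\in[0,1]^I\}&\text{(cost type)}.\end{cases}
$$
In both types, the following hold.

1. For $y\in[0,1]^I$, the set $\mathcal V^\star$ contains a vector $V(y)$ with source coordinates $0$ and reader coordinates $\gamma\min_{p\in\mathcal L_j}p^\top y$.
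2. If $w$ is supported on the readers, then
$$
\max_{V\in\mathcal V^\star}w^\top V\le\gamma\max_{y\in[0,1]^I}\ \max_{p_j\in\mathcal L_j}\ \sum_jw_j\,p_j^\top y .
$$

*Proof.* Apply $h$ to a vector in the right-hand side of (4) whose source block is $y$. The absorbing coordinates are unchanged. The new source block ranges over $[0,1]^I$, independently of $y$ and of the readers' parameters. The new reader block ranges over $\gamma$ times the points of $\mathcal R$ generated by $y$. Hence $H$ maps this compact set onto itself, which proves (4).

Since $\mathcal R\subseteq[0,1]^J$, we have $D=1$. Statements 1 and 2 follow because a linear function on $\operatorname{conv}\mathcal L_j$ attains its extrema on $\mathcal L_j$. ∎

We build the lists from codes. Let $T$ be a finite set and $q\ge2$. The *graph* of a word $a\in[q]^T$ is $\{(t,a_t)\mid t\in T\}$. Let $u_a$ be the uniform distribution on this graph, and let $u$ be the uniform distribution on $T\times[q]$. We write $\operatorname{agr}(a,a')$ for the fraction of positions where two words agree.

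If $y$ is the indicator of the complement of the graph of $a$, then
$$
u_a^\top y=0,\qquad u^\top y=1-1/q.\tag{5}
$$
In contrast, no $y$ separates $u$ well from a mixture of many different words.

**Lemma 2 (Mixing).** Let $\eta\ge0$, and let $a^1,\dots,a^N\in[q]^T$ have pairwise agreement at most $(1+\eta)/q$. If $\lambda_l\ge0$ and $\sum_l\lambda_l\le1$, then for all $y\in[0,1]^{T\times[q]}$,
$$
\sum_l\lambda_l(u-u_{a^l})^\top y\le\tfrac12\sqrt{\eta+q\max_l\lambda_l}.
$$

See Appendix A for the proof.

**Lemma 3 (Two codes).** Let $q\ge2$, let $n$ be a positive multiple of $q^3$, and let $N=\lfloor\exp(n/(6q^6))\rfloor$. There are words $a^1,\dots,a^N\in[q]^{n/q}$ and $b^1,\dots,b^N\in[q^3]^{n/q^3}$ such that for all $k\ne l$,
$$
\operatorname{agr}(a^k,a^l)\le(1+2/q^2)/q,\qquad\operatorname{agr}(b^k,b^l)\le2/q^3.
$$

See Appendix B for the proof.

### 5.2 Lower bounds on bits and operator evaluations

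**Theorem 3 (Convex parameter sets).** There is an absolute constant $c_0>0$ such that, for every $\varepsilon\in(0,1)$ and all sufficiently large $S$, convex $(s,a)$-rectangular models satisfy
$$
\ell_S\big((1-\varepsilon)\gamma/4\big)\ge\exp(c_0\varepsilon^6S).
$$
This holds already for models with one action and fixed costs, and for models with fixed transitions and interval costs. It remains true if each shape is replaced by its convex hull.

*Proof.* Let $q=\lfloor2/\varepsilon\rfloor+1$, so that $2/\varepsilon<q\le3/\varepsilon$. Let $n$ be the largest multiple of $q^3$ with $2n+3\le S$, and take the words of Lemma 3. For large $S$ we have $n\ge S/3$, and hence $N\ge\exp(c_0\varepsilon^6S)$ for an absolute $c_0>0$.

The sources are $[n/q]\times[q]$. The readers are $[n/q^3]\times[q^3]$ and one further reader $*$. We pad to $S$ states with copies of $\bot$. Let $J_k$ be the graph of $b^k$, viewed as a set of readers. For each $E\subseteq[N]$, define
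$$
\mathcal L_*=\{u\},\qquad\mathcal L_j=\{u\}\cup\{u_{a^l}\mid l\in E,\ j\in J_l\}.
$$
Fix either type, and let $\mathcal V_E$ be the resulting fixed point set. We recover $E$ from $\mathcal V_E$ using the linear functions
$$
w_k^\top V=V_*-\frac1{|J_k|}\sum_{j\in J_k}V_j,\qquad\|w_k\|_1=2.
$$

Suppose $k\in E$. Every reader in $J_k$ has $u_{a^k}$ on its list. By (5) and Lemma 1,
$$
\max_{V\in\mathcal V_E}w_k^\top V\ge\gamma(1-1/q).\tag{6}
$$

Suppose $k\notin E$, and choose any $p_j\in\mathcal L_j$ for $j\in J_k$. Whenever $p_j\ne u$, assign to $j$ an index $l\in E$ with $j\in J_l$ and $p_j=u_{a^l}$. Let $\lambda_l$ be the fraction of $J_k$ assigned to $l$. For each $l\in E$ we have $l\ne k$, so $\lambda_l\le|J_k\cap J_l|/|J_k|\le2/q^3$. By Lemma 2,
$$
u^\top y-\frac1{|J_k|}\sum_{j\in J_k}p_j^\top y=\sum_{l\in E}\lambda_l(u-u_{a^l})^\top y\le\tfrac12\sqrt{2/q^2+2/q^2}=1/q.
$$
Lemma 1 then gives
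$$
\max_{V\in\mathcal V_E}w_k^\top V\le\gamma/q.\tag{7}
$$

If $E\ne E'$, apply (6) and (7) to an index in their symmetric difference. The sets $\mathcal V_E$ and $\mathcal V_{E'}$, and also their convex hulls, are at Hausdorff distance at least $\gamma(1-2/q)/2>(1-\varepsilon)\gamma/2$. All $2^N$ models have $D=1$ and the same $\underline X$, so the description length is at least $N$. ∎

By (1), the bound operators determine $H$ completely. Algorithm 1 evaluates them $O(\log(1/\tau))$ times for fixed $\gamma$ and bounded initial error. A better constant requires exponentially many evaluations.

**Corollary 1 (Operator evaluations).** Consider a deterministic algorithm that accesses a convex $(s,a)$-rectangular model only by evaluating $\underline h$ and $\overline h$ at vectors of its choice. If it always returns a set within $(1-\varepsilon)\gamma D/4$ of $\mathcal V^\star$, then for large $S$ it needs at least $\exp(c_0\varepsilon^6S)/S$ evaluations in the worst case.

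*Proof.* Run the algorithm on the transition-type model above with $E=[N]$. At each evaluation and each reader, choose one minimizing and one maximizing list element. For each chosen element other than $u$, mark an index $l$ that places it on the list. One evaluation marks at most $2n<S$ indices.

After fewer than $N/S$ evaluations, some index $k$ is unmarked. The model with $E=[N]\setminus\{k\}$ gives the same answers and hence the same output. This output cannot be within $(1-\varepsilon)\gamma/4$ of both fixed point sets. ∎

**Remark 3.** Each type departs in one way from a tractable case. If the policy and the transitions are both fixed and the costs range over a polytope, then $H^k(\{Z\})$ is an affine image of $\mathcal M^k$ and has error at most $\gamma^kD/2$. This is the usual approximation of a minimal invariant set of a linear system [24]. Letting the transitions vary, or minimizing over actions, moves the threshold from $0$ to $\gamma/4$.

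## 6 Explicitly given MDPs

An exponential lower bound on description length requires exponentially large models, since a model describes its own fixed point set. We now show that the same threshold limits computation and convex programming for models of polynomial size.

### 6.1 A sparse model for satisfiability

Let $\Omega_n$ be the set of disjunctions of three literals on distinct variables among $n$ Boolean variables. A *formula* $\varphi$ is a non-empty list of such clauses. For $\xi\in\mathbb R^{\Omega_n}$, let $\varphi(\xi)$ be the average of $\xi$ over the clauses of $\varphi$. For $z\in\{0,1\}^n$, let $\xi^z$ be the indicator of the clauses satisfied by $z$. We call $\varphi$ *far from satisfiable* if $\varphi(\xi^z)\le9/10$ for all $z$.

**Fact 2 (Håstad [19]).** It is NP-hard to distinguish satisfiable formulas from formulas that are far from satisfiable.

The $r$-fold *clause-variable game* of $\varphi$ is played as follows. Draw clauses $K=(K_1,\dots,K_r)$ independently and uniformly from $\varphi$. Draw $v=(v_1,\dots,v_r)$ uniformly from the set $\operatorname{var}(K)$ of the $3^r$ tuples in which $v_i$ is a variable of $K_i$.

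The first player sees $K$ and gives an *answer* $\alpha=(\alpha_1,\dots,\alpha_r)$, where $\alpha_i$ is one of the seven satisfying assignments of $K_i$. The second player sees $v$ and gives $\sigma\in\{0,1\}^r$. They win if $\sigma$ equals $\alpha|_v=(\alpha_1(v_1),\dots,\alpha_r(v_r))$.

If $\varphi$ is far from satisfiable and $r=1$, they lose with probability at least $1/30$. The parallel repetition theorem therefore gives the following.

**Fact 3 (Raz [20]).** There is an absolute constant $\theta<1$ such that, if $\varphi$ is far from satisfiable, every pair of strategies wins the $r$-fold game with probability at most $\theta^r$.

**Construction.** Given $\varepsilon\in(0,1)$, fix a prime $q>2/\varepsilon$ and an integer $r\ge1$ with $\theta^r\le4/q^3$. Identify $[q]$ with $\mathbb F_q$ and let $T=\mathbb F_q^r$. To $\sigma\in\{0,1\}^r$ we associate the word $a^\sigma=(t^\top\sigma)_{t\in T}$. Distinct words have agreement exactly $1/q$.

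The sources are $[n]^r\times T\times[q]$. Let $u^v$ and $u^v_\sigma$ be the distributions $u$ and $u_{a^\sigma}$ placed on the block $\{v\}\times T\times[q]$. Given a set of clauses $\Omega\subseteq\Omega_n$, the readers are the tuples $v\in[n]^r$ and $K\in\Omega^r$, with lists
$$
\mathcal L_v=\{u^v\},\qquad\mathcal L_K=\Big\{3^{-r}\sum_{v\in\operatorname{var}(K)}u^v_{\alpha|_v}\ \Big|\ \alpha\text{ is an answer to }K\Big\}.
$$
Let $\mathsf M(\Omega)$ be the resulting two-layer model of either type. It has $O(n^{3r})$ states. It is *sparse*, in the sense that the numbers of actions, successors and vertices of $\mathcal M_s$ at each state are bounded in terms of $\varepsilon$ alone.

For a formula $\varphi$ with clauses in $\Omega$, define $w_\varphi^\top V=\mathbb E[V_v-V_K]$, where $(K,v)$ is drawn as in the game. Then $\|w_\varphi\|_1=2$.

**Lemma 4.** The fixed point set of $\mathsf M(\Omega)$ has the following properties.

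1. For every $z\in\{0,1\}^n$, it contains a vector $V^z$ with source coordinates $0$ such that, for all readers $v$ and $K$,
$$
V^z_v=\gamma(1-1/q),\qquad0\le V^z_K\le\gamma\sum_{i=1}^r(1-\xi^z_{K_i}).
$$
2. If $\varphi$ has clauses in $\Omega$ and is far from satisfiable, then $w_\varphi^\top V\le\gamma/q$ on $\operatorname{conv}\mathcal V^\star$.

*Proof.* For statement 1, write $z_v=(z_{v_1},\dots,z_{v_r})$. On each block $v$, let $y$ be the indicator of the complement of the graph of $a^{z_v}$. Take $V^z=V(y)$ from Lemma 1. By (5), $V^z_v=\gamma(1-1/q)$. If $z$ satisfies $K_1,\dots,K_r$, its restrictions form an answer with $\alpha|_v=z_v$ for all $v\in\operatorname{var}(K)$, so (5) gives $V^z_K=0$. Otherwise the bound follows from $0\le V^z_K\le\gamma$.

For statement 2, fix $y\in[0,1]^I$ and one element $p_K$ of each list $\mathcal L_K$. These elements correspond to a strategy $K\mapsto\alpha(K)$ of the first player. For each $v$ of positive probability, set
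$$
\lambda^v_\sigma=\Pr\big[\alpha(K)|_v=\sigma\ \big|\ v\big].
$$
The second player may answer with the most likely $\sigma$, so Fact 3 gives $\mathbb E_v\max_\sigma\lambda^v_\sigma\le\theta^r$. Applying Lemma 2 with $\eta=0$ on each block, and then Jensen's inequality,
$$
\mathbb E\big[(u^v-p_K)^\top y\big]=\mathbb E_v\sum_\sigma\lambda^v_\sigma(u^v-u^v_\sigma)^\top y\le\mathbb E_v\,\tfrac12\sqrt{q\max_\sigma\lambda^v_\sigma}\le\tfrac12\sqrt{q\theta^r}\le1/q.
$$
Lemma 1 gives the bound on $\mathcal V^\star$, and linearity extends it to the convex hull. ∎

### 6.2 Computational hardness

**Theorem 4 (NP-hardness).** Fix a rational $\gamma\in(0,1)$. Given an $(s,a)$-rectangular model with $D=1$ and a rational vector $x$, it is NP-hard to distinguish $x\in\mathcal V^\star$ from each of the following.

1. $d(x,\mathcal V^\star)\ge\gamma/2$, for models with one action, fixed costs and interval transition probabilities.
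2. $d(x,\mathcal V^\star)\ge\gamma$, for models with one action, fixed costs and finite sets $\mathcal M_s$.
3. $d(x,\operatorname{conv}\mathcal V^\star)>(1-\varepsilon)\gamma/2$, for any fixed $\varepsilon\in(0,1)$ and sparse two-layer models of either type.

*Proof.* The NP-complete problem Set Splitting [25] gives a family of non-empty subsets $e\subseteq I$. It asks for a two-coloring of $I$ in which every $e$ contains both colors.

For part 1, take the transition-type model with sources $I$ and two readers $e^+,e^-$ for each $e$. Both lists consist of the point masses on the elements of $e$. Every permitted transition from a source or reader then has the probability interval $[0,1]$. Let $x$ have absorbing coordinates $(0,1/\gamma)$, source coordinates $0$, $x_{e^+}=\gamma$ and $x_{e^-}=0$.

A splitting $y\in\{0,1\}^I$ generates all of $[0,1]^J$ in Lemma 1, so $x\in\mathcal V^\star=\mathcal B^{\rm out}$. Conversely, if $d(x,\mathcal V^\star)<\gamma/2$, then some $y$ satisfies $\max_{i\in e}y_i>1/2>\min_{i\in e}y_i$ for every $e$. Thresholding $y$ at $1/2$ gives a splitting.

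For part 2, replace each $\mathcal M_s$ by its vertices. The proof of Lemma 1 applies with $y\in\{0,1\}^I$ and $p_j\in\mathcal L_j$. All reader coordinates now lie in $\{0,\gamma\}$, and they can equal those of $x$ exactly when a splitting exists. Hence $x\in\mathcal V^\star$ if there is a splitting, and $d(x,\mathcal V^\star)\ge\gamma$ otherwise.

For part 3, let $\Omega$ be the set of clauses of a formula $\varphi$. The model $\mathsf M(\Omega)$ can be built in polynomial time. Let $x$ have absorbing coordinates $(0,1/\gamma)$, coordinates $x_v=\gamma(1-1/q)$, and all other coordinates $0$. If $z$ satisfies $\varphi$, then $x=V^z\in\mathcal V^\star$. If $\varphi$ is far from satisfiable, Lemma 4 gives
$$
2\|x-V\|\ge w_\varphi^\top(x-V)\ge\gamma(1-2/q)>(1-\varepsilon)\gamma
$$
for all $V\in\operatorname{conv}\mathcal V^\star$. Fact 2 completes the proof. ∎

**Corollary 2 (Optimality of the boxes).** Assume $\mathrm P\ne\mathrm{NP}$, fix a rational $\gamma$, and let $\rho<\gamma/4$. For sparse two-layer models of either type, no polynomial-time algorithm estimates $d(x,\mathcal V^\star)$ within $\rho D$. Nor can one decide membership in sets $\mathcal Q\supseteq\mathcal V^\star$ with $d_{\mathcal K}(\mathcal Q,\mathcal V^\star)\le2\rho D$. For finite rectangular parameter sets, the same conclusions hold for $\rho<\gamma/2$.

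*Proof.* Either algorithm would distinguish $x\in\mathcal V^\star$ from $d(x,\mathcal V^\star)>2\rho D$. This contradicts part 3 of Theorem 4 for small $\varepsilon$, and part 2 in the finite case. ∎

**Remark 4.** Part 1 also shows that it is NP-hard to tell whether the bounding box is exact or has the largest error allowed by Theorem 1. The hardness of membership is caused by time variation. By (1), $x$ is the value vector of some *constant* parameter exactly when $\underline h(x)\le x\le\overline h(x)$, which is easy to check.

### 6.3 Linear and semidefinite descriptions

**Definition 5 (Lift).** A *linear lift* of size $k$ expresses a convex set as an affine image of a polyhedron with $k$ inequalities. A *semidefinite lift* of size $k$ expresses it as an affine image of an affine slice of the cone of $k\times k$ positive semidefinite matrices.

Lifts cover polytopes, zonotopes, intersections of ellipsoids, and linear matrix inequalities with auxiliary variables. A box has a linear lift of size $2S$. We place no limit on the time spent finding a lift.

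**Fact 4 (Kothari, Meka and Raghavendra [21]; Lee, Raghavendra and Steurer [22]).** For every $c<1$ there is $\kappa>0$ such that the following holds for large $n$. Suppose a convex set $\mathcal P\subseteq[0,1]^{\Omega_n}$ contains every $\xi^z$, and that $\varphi(\xi)\le c$ for all $\xi\in\mathcal P$ and all $\varphi$ far from satisfiable. Then every linear lift of $\mathcal P$ has size at least $2^{n^\kappa}$, and every semidefinite lift has size at least $n^{\kappa\log n/\log\log n}$.

The linear bound is [21, Cor. 1.3]. Indeed, every formula has optimum at least $7/8$, so $\mathcal P$ has integrality gap at most $\max\{8c/7,10/9\}<8/7$. The semidefinite bound is [22, Thm. 1.5 and Prop. 1.13], since a lift gives a positive semidefinite factorization of the matrix with entries $c-\varphi(\xi^z)$.

**Theorem 5 (Size of convex descriptions).** Fix $\gamma,\varepsilon\in(0,1)$. There are $\kappa'>0$ and sparse two-layer models of either type, with arbitrarily large $S$, that have the following property. Let $\mathcal Q$ be a compact convex set such that either

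1. $\mathcal Q\supseteq\mathcal V^\star$ and $d_{\mathcal K}(\mathcal Q,\operatorname{conv}\mathcal V^\star)\le(1-\varepsilon)\gamma D/2$, or
2. $d_{\mathcal K}(\mathcal Q,\operatorname{conv}\mathcal V^\star)\le(1-\varepsilon)\gamma D/4$.

Then every linear lift of $\mathcal Q$ has size at least $2^{S^{\kappa'}}$, and every semidefinite lift has size at least $S^{\kappa'\log S/\log\log S}$.

*Proof.* Take $\mathsf M(\Omega_n)$, which has $S=\Theta(n^{3r})$ and $D=1$. In case 2, adding a cube of radius $(1-\varepsilon)\gamma/4$ to $\mathcal Q$ produces a set as in case 1 and increases the size of a lift by $O(S)$. It therefore suffices to treat case 1.

Let $\mathcal P$ be the set of $\xi\in[0,1]^{\Omega_n}$ for which some $V\in\mathcal Q$ satisfies
$$
V_v=\gamma(1-1/q)\quad\forall v\in[n]^r,\qquad V_K\le\gamma\sum_{i=1}^r(1-\xi_{K_i})\quad\forall K\in\Omega_n^r.\tag{8}
$$
A lift of $\mathcal Q$ of size $k$ gives a lift of $\mathcal P$ of the same kind and of size $k+O(S)$. By Lemma 4, $\mathcal P$ contains every $\xi^z$.

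Let $\varphi$ be far from satisfiable, and let $\xi\in\mathcal P$ with witness $V$. Averaging (8) over the game gives
$$
w_\varphi^\top V\ge\gamma(1-1/q)-\gamma r\big(1-\varphi(\xi)\big).
$$
On the other hand, $V$ is within $(1-\varepsilon)\gamma/2$ of $\operatorname{conv}\mathcal V^\star$ and $\|w_\varphi\|_1=2$. By Lemma 4,
$$
w_\varphi^\top V\le\gamma/q+(1-\varepsilon)\gamma.
$$
Combining the two inequalities,
$$
\varphi(\xi)\le1-\frac{\varepsilon-2/q}{r}.
$$
The right-hand side is less than $1$ and depends only on $\varepsilon$, so Fact 4 applies to $\mathcal P$. Substituting $n=\Theta(S^{1/(3r)})$ and absorbing the $O(S)$ terms gives both bounds. ∎

**Remark 5.** A convex set within a given Hausdorff distance of $\mathcal V^\star$ is within the same distance of $\operatorname{conv}\mathcal V^\star$. Theorem 5 therefore also covers convex approximations of $\mathcal V^\star$ itself.

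**Remark 6.** In a two-layer model, $H^2(\{Y\})=\mathcal V^\star$. Set-based value iteration from $Y$ thus ends after two steps. The first iterate is the box $\mathcal B^{\rm in}$, and all the difficulty lies in representing the second.

## 7 Conclusion

We determined the worst-case accuracy with which the fixed point set of a set-based value operator can be described efficiently. The threshold is $1/2$ of the diameter under the containment condition, $\gamma/2$ under rectangularity, and $\gamma/4$ when the rectangular parameter set is connected. In the last case, the bounding box of [1] has the optimal constant among efficient outer approximations, and its average with an inner box has the optimal constant overall. The same threshold limits description length, operator evaluations, running time unless $\mathrm P=\mathrm{NP}$, and the size of linear and semidefinite programs.

Two questions remain open. We do not know the best power of $\varepsilon$ in Theorem 3. Our sparse models also have non-local transitions, so smaller errors may be achievable on planar grids such as those used for wind-field navigation.

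## Appendix A: Proof of Lemma 2

Let $n=q|T|$. For any words $a$ and $a'$, we have $n\,u_a^\top u_{a'}=q\operatorname{agr}(a,a')$ and $n\,u^\top u_a=n\,u^\top u=1$. Hence
$$
n\,(u-u_a)^\top(u-u_{a'})=q\operatorname{agr}(a,a')-1.
$$
For $a=a^k$ and $a'=a^l$, this is at most $\eta$ when $k\ne l$ and less than $q$ when $k=l$. The vector $\nu=\sum_l\lambda_l(u-u_{a^l})$ therefore satisfies
$$
n\|\nu\|_2^2\le\eta+q\sum_l\lambda_l^2\le\eta+q\max_l\lambda_l.
$$
Its coordinates sum to zero, so the Cauchy–Schwarz inequality gives
$$
\nu^\top y=\nu^\top(y-\tfrac12\mathbf 1)\le\tfrac12\sqrt n\,\|\nu\|_2 .
$$
Combining the last two displays proves the lemma. ∎

## Appendix B: Proof of Lemma 3

Choose all letters independently and uniformly. We use the Chernoff bound $\Pr[X\ge(1+\eta)\mu]\le\exp(-\eta^2\mu/3)$ for a binomial variable $X$ with mean $\mu$ and $0<\eta\le1$.

For $k\ne l$, the number of agreements between $a^k$ and $a^l$ is binomial with mean $n/q^2$. Taking $\eta=2/q^2$, the first inequality fails with probability at most $\exp(-4n/(3q^6))$. The number of agreements between $b^k$ and $b^l$ is binomial with mean $n/q^6$. Taking $\eta=1$, the second inequality fails with probability at most $\exp(-n/(3q^6))$.

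By the union bound, the probability of any failure is at most $N(N-1)\exp(-n/(3q^6))<1$. ∎
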